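# Crowdsensing Data Trading with Hidden Information and Hidden Effort: A Constant Fraction of the First Best without Subsidy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Crowdsensing Data Trading (CDT), a consumer, a platform and a crowd of sellers trade over many rounds while the sellers' qualities are being learned. We ask how much surplus survives when all of them hold private information, sellers can shirk, and nobody subsidizes the trade. We assume finite games, a known prior, a mediator who can commit, and participation decided at the outset. Our first theorem covers every multistage game among $r$ parties who eventually observe their own payoffs, with arbitrary correlation, interdependence, learning and hidden actions. Some Bayesian incentive compatible, individually rational mechanism with no expected deficit comes arbitrarily close to a $1/C_r$ fraction of the first-best surplus. Here $C_2=2$, $3\le C_3<3.6$, and $C_r$ is optimal for every $r$. Payments are affine in the other parties' reported payoffs, with coefficients bounded in terms of $r$ and the additive accuracy alone. Our second theorem treats CDT with independent parties, a logarithmic valuation and a quadratic aggregation cost. There, one sixth of the first best is attainable with exact budget balance, for any number of sellers and rounds. Both results are existence theorems.**

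***Index Terms*—Crowdsensing data trading, Gains from trade, Dynamic mechanism design, Moral hazard, Online learning**

## I. Introduction

A CDT system recruits sellers to collect data, lets a platform aggregate the data, and sells the statistics to a consumer. An et al. [1] identified two needs of such a system. It must learn which sellers are good, and it must give all three sides a reason to follow the rules. Their mechanism selects sellers with a combinatorial bandit policy and sets prices through a three-stage Stackelberg game.

That game is solved round by round, with public cost and valuation parameters and with qualities that sellers cannot manipulate. If the parameters are private, even a single buyer and seller cannot in general trade efficiently without a subsidy [2]. The appropriate goal is then a constant fraction of the first-best surplus. The optimal fraction $1/2$ was recently established for bilateral trade [4], matching markets [5], [6] and multidimensional markets [7]. These results concern one-shot trade with private values and no hidden actions.

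Example: A consumer orders street photographs for several months. A seller knows its own cost, learns about its camera as it works, and can save effort by shooting carelessly. It may misreport on the first day and then adjust its effort to keep the story believable. This changes the consumer's payoff, what the system learns, and which sellers are selected later.

There are two challenges. First, a deviation is now a whole plan of lies and hidden actions, and it affects other parties directly. Second, a guarantee for general games must deteriorate with the number of parties, whereas a crowd is large. Our contributions are as follows.

1) **A guarantee for all finite multistage games** (Theorem 9). Suppose that $r$ parties eventually observe their own payoffs, which are bounded by $H$. Some incentive compatible, individually rational mechanism without expected deficit attains $\mathrm{FB}/C_r-\varepsilon H$, where $\mathrm{FB}$ is the first best. Its payments are at most $(r/\varepsilon)^{O(r)}H$, however long the game and however faint its signals.

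2) **A guarantee for crowds** (Theorem 11). In the CDT game of Def. 2, whose parties are independent, $\mathrm{FB}/6$ is attainable with payments that always sum to zero. All cost and valuation parameters may be private, and sellers may learn privately and shirk.

3) **Optimality** (Theorem 13). The factor $C_r$ is already necessary in one-shot games with independent private values. Hence learning, correlation, interdependence and hidden actions add nothing to the worst-case loss.

Sec. II gives the model and Sec. III the mechanism. Sec. IV proves the guarantees. Secs. V–VII discuss limitations, review related works and conclude.

## II. System Overview, Modeling, and Problems

### A. System Overview

We use multistage games with communication [8].

**Definition 1 (Trading Game).** There are $r\ge2$ parties and a mediator. Nature draws a hidden state and a private signal for each party. Each party either vetoes or reports a signal, and the mediator may then cancel the job. After a veto or a cancellation, all payoffs are zero. Otherwise finitely many stages follow. In each stage:

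1. The mediator takes a decision and privately recommends an action to each party.
2. Each party privately chooses an action.
3. Nature draws a new hidden state, a signal for the mediator and a private signal for each party.
4. Each party privately reports a signal.

Nature's laws are commonly known and may depend on all earlier states, signals, decisions and actions. All sets are finite. Party $j$'s payoff $u_j\in[-H,H]$ is a function of its own signals and actions.

Remark. The last condition says only that a party eventually observes its payoff. Its final signal may be the payoff itself, so payoffs can depend on everyone's information and actions.

**Definition 2 (CDT Game).** The parties are a consumer $C$, a platform $P$ and $M$ sellers. Vetoes work as above, all sets are finite, and nature's draws for different parties are independent.

- The consumer privately knows $\omega\ge0$. The platform privately knows $\theta,\lambda\ge0$. Each reports once, at the outset.
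- Each seller starts with a hidden state and a private signal. After the initial reports, the mediator engages some sellers. The others do not work and have payoff zero.
- In round $t\le N$, each engaged seller $i$ is privately given a recommended effort and a sensing time $\tau_i^t$ from a fixed subset of $[0,T]$ containing $0$. At most $K\ge1$ of these times are positive.
- The seller chooses a hidden effort. The mediator observes a quality $y_i^t\in[0,1]$, and the seller receives and reports a private signal. The law of these observations and of the seller's next state depends only on that seller's own history. Its payoff is any function of its own times, efforts and signals.
- The mediator delivers the round's statistic ($z^t=1$) or withholds it ($z^t=0$).

The remaining payoffs are
$$u_C=\omega\sum_t z^t\ln\Big(1+\sum_i\tau_i^ty_i^t\Big),\qquad u_P=-\sum_t\Big[\theta\Big(\sum_i\tau_i^t\Big)^2+\lambda\sum_i\tau_i^t\Big].$$

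Remark. These are the functional forms of [1], except that the valuation uses realized qualities weighted by sensing time, rather than an unweighted mean of estimates. A seller's hidden state may include its unknown mean quality.

### B. Modeling and Formulation of Incentives

**Definition 3 (Strategy, Protocol, and First Best).** A *strategy* maps a party's past observations to its veto decision, reports and actions. The *honest* strategy never vetoes, reports truthfully and obeys. A *protocol* is a possibly randomized rule for the mediator's decisions and recommendations. Its surplus $W$ is $E\sum_ju_j$ under honest play. The first best $\mathrm{FB}$ is the largest surplus of any protocol, and $\pi^*$ attains it.

Thus $\pi^*$ is the optimal learning policy of a planner who sees all signals and dictates all actions.

**Definition 4 (Feasible Mechanism).** A *mechanism* secretly draws a protocol and a payment rule. Payments are settled at the end, may be negative, and are zero after a veto. Utility is payoff plus payment. Let $U_j$ and $P_j$ be party $j$'s expected utility and payment under honest play. Let $U_j^\sigma$ be its expected utility when it alone uses strategy $\sigma$. The mechanism is *feasible* if
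$$U_j\ge U_j^\sigma\quad\text{for all }j,\sigma,\qquad\qquad\sum_jP_j\le0.\tag{1}$$

The first condition makes honesty a Bayes–Nash equilibrium of the whole game. It includes interim individual rationality, because $\sigma$ may veto after any initial signal.

**Problem.** How large a fraction of $\mathrm{FB}$ can a feasible mechanism guarantee?

The answer is expressed through
$$C_r=\sup_{0\le\alpha<1}(1-\alpha)\,m_r(\alpha),\qquad m_r(\alpha)=\inf_XE\Big[\prod_{j=1}^rX_j^{-\alpha}\Big].\tag{2}$$
The infimum is over *couplings*, meaning random vectors whose coordinates are each uniform on $(0,1)$.

## III. The Mediated Data Trading Mechanism

### A. Settling Payments by Shares

**Definition 5 (Share Mechanism).** For $i\ge1$, let $\hat u_i$ be $u_i$ evaluated on party $i$'s reports and the actions recommended to it. Let $\hat u_0=H$. Set all of these to zero after a veto or cancellation. A *share mechanism with leverage $B$* draws a protocol together with coefficients $c_{ji}\in[-B,B]$, and pays party $j$
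$$\sum_{0\le i\le r,\ i\ne j}c_{ji}\,\hat u_i .$$

So each party receives a fee and signed shares of the others' reported payoffs. Taking every share equal to $1$ gives the Groves-type payments of [9], [10].

### B. Balancing the Budget

In the CDT game we allow any payment rule based on the mediator's record. The following is the balancing argument of Athey and Segal [10], adapted to our model.

**Lemma 6.** *In a CDT game, the payments of a feasible mechanism can be changed so that it remains feasible and the payments always sum to zero.*

*Proof.* List the mediator's observations one at a time: its secret draw, each initial report, and each seller's quality and report in each round. For each party, take the conditional law of its next observation given its own record under honest play. Define this law arbitrarily on impossible records.

Backward induction with these laws defines the conditional expectation $\Pi_k$ of the total payment after $k$ observations. It starts at $\Pi_0\le0$ and ends at the realized total. Charge each increment $\Pi_k-\Pi_{k-1}$ to a fixed party other than the source of observation $k$, and divide the rebate $-\Pi_0$ equally. The payments now sum to zero.

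Suppose that $j$ alone deviates. The likelihood of a history factors over the parties. So the next observation from an honest party has the law fixed above, even given the entire record and $j$'s private history. The secret draw is independent of $j$'s initial signal. Hence every increment charged to $j$ has conditional mean zero, and $j$'s utility from joining changes only by a nonnegative constant. □

### C. The Detailed Algorithm

For a fixed $B$, the *admissible* mechanisms in a trading game are the share mechanisms with leverage $B$. In a CDT game, they are the mechanisms with payments in $[-B,B]$. In both cases they are equivalent in expectation to mixtures of finitely many pairs, each consisting of a deterministic protocol and an extreme payment rule.

**Algorithm 1: Mediated Data Trading**

1. Maximize $W$ over these mixtures subject to (1). Call the optimal value $\mathrm{SB}$.
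2. Secretly draw a pair from an optimal mixture and run its protocol.
3. Settle the payments. In a CDT game, balance them by Lemma 6.

Step 1 is a finite linear program. It is feasible because the mediator can always cancel. Incentives hold by construction, so it remains to bound $\mathrm{SB}$ from below.

### D. An Illustrative Example

A seller privately knows whether its data are good or worthless, each with probability $1/2$. Good data cost $1$ and are worth $3/2$ to the consumer. Worthless data cost and yield $0$. The mediator has no signal, and $\mathrm{FB}=1/4$.

Always trade, pay the seller $2/3$ of the consumer's reported payoff, and charge the consumer the seller's reported cost. Nobody's report affects its own utility. This share mechanism is feasible and attains $\mathrm{FB}$.

Now suppose that the consumer never learns its payoff, and that good data trade with probability $z$. The good type must be paid at least $z$ in expectation, and the bad type can imitate it. The consumer's expected value is only $3z/4$, so $z=0$. Thus the assumption that parties observe their payoffs cannot simply be dropped.

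## IV. Performance Analysis

### A. Chains of Deviations

Linear programming duality gives multipliers $\kappa\ge0$ and $\mu_j(\sigma)\ge0$, indexed by pure strategies, such that every admissible mechanism, feasible or not, satisfies
$$\Lambda:=W-\kappa\sum_jP_j-\sum_j\sum_\sigma\mu_j(\sigma)\big(U_j^\sigma-U_j\big)\le\mathrm{SB}.\tag{3}$$
We evaluate (3) on mechanisms that carry out deviations on the parties' behalf.

Strategies of one party can be connected in series. Each link treats the previous link's reports as its signals, and sends its own actions back as recommendations. The series vetoes if any link does, and it is again a strategy.

Write $|\mu_j|=\sum_\sigma\mu_j(\sigma)$. A *chain with clock* $s_j\ge0$ has a Poisson number of links with mean $|\mu_j|s_j$. The links are independent with law $\mu_j/|\mu_j|$. The mediator *filters* party $j$ by secretly simulating such a chain between $j$ and an inner protocol. In the CDT game, every link also sees the assigned sensing times.

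Call a bounded random quantity *$j$-regular* if it depends on $j$'s strategy and chain only through their series connection, and vanishes when that connection vetoes. Write $\partial_j=\partial/\partial s_j$.

**Lemma 7.** *Suppose that party $j$ is filtered and that its payoff and payment are $j$-regular, with expectations $V_j$ and $P_j$ under honest play. Then its contribution to $\Lambda$ is*
$$(1-\partial_j)V_j-(\kappa+\partial_j)P_j .$$

*Proof.* Let $G_k$ be the expectation of a $j$-regular quantity given $k$ links, and let $\nu$ be the number of links. Differentiating the Poisson weights gives $\partial_jE[G_\nu]=|\mu_j|\,E[G_{\nu+1}-G_\nu]$. A deviation drawn from $\mu_j/|\mu_j|$ adds exactly one independent link. Hence $\sum_\sigma\mu_j(\sigma)(U_j^\sigma-U_j)=\partial_j(V_j+P_j)$. Substitute this into (3). □

Throughout, put
$$\alpha=\frac{\kappa}{1+\kappa},\qquad\beta=1-\alpha,\qquad x_j=e^{-(1+\kappa)s_j},\qquad D_j=\frac{\partial}{\partial x_j}.$$
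Then $e^{-\kappa s_j}=x_j^\alpha$, and the chain rule gives
$$D_j(x_j^\beta V)=\beta x_j^{-\alpha}(1-\partial_j)V,\qquad D_j(x_j^{-\alpha}V)=-\beta x_j^{-\alpha-1}(\kappa+\partial_j)V.\tag{4}$$

We will correlate the clocks through the following couplings. Making one coordinate small while the others are large is a standard device in convex minimization with fixed marginals [16].

**Lemma 8.** *(a) $\max\{r,e^{r-1}/r\}\le C_r\le r^r$, $C_2=2$, and $C_3<3.6$.*

*(b) For every $\alpha\in[0,1)$ there are a coupling $(X_1,X_2,X_3)$ and a random variable $\Xi$ such that $0<\Xi\le X_3^\alpha$, $E[\Xi\mid X_2]$ is constant, and*
$$\beta\,E\big[\Xi^{-1}(X_1X_2)^{-\alpha}\big]\le5.92 .$$

*Proof.* (a) The inequality $\prod_jX_j^{-\alpha}\ge\sum_jX_j^{-\alpha}-(r-1)$ gives $C_r\ge r$ as $\alpha\to1$. Jensen's inequality gives $m_r(\alpha)\ge e^{\alpha r}$, and $\alpha=1-1/r$ yields the other lower bound.

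For the upper bounds, use the *star coupling*. Draw $u$ uniformly from $(0,1/r)$. Set one uniformly chosen coordinate to $u$ and all others to $v=1-(r-1)u$. Since $v\ge1/r$, we get $C_r\le r^r$. For $r=2$, we have $(uv)^{-\alpha}=(1/u+1/v)^\alpha\le u^{-\alpha}+v^{-\alpha}$, so $E[(uv)^{-\alpha}]\le2/\beta$.

For $r=3$, put $y=3u$, so that $v=1-2y/3$. Let $\langle\cdot\rangle$ denote the average under the density $\beta y^{\beta-1}$ on $(0,1)$. Then $\beta\int_0^{1/3}u^{-\alpha}g\,du=3^{-\beta}\langle g\rangle$. Expanding in powers of $y$ and using $\langle y^k\rangle\le\beta/k$ gives the first two bounds below. The third relation is a direct integral.
$$\langle v^{-1}\rangle\le1+\beta\ln3,\qquad\langle v^{-2}\rangle\le1+3.1\beta,\qquad\langle y^\alpha v^{-1}\rangle=\tfrac32\beta\ln3.\tag{5}$$
By Jensen's inequality and the bound $\ln(3+9.3\beta)\le1.2+1.92\beta$,
$$\beta m_3(\alpha)\le3^\alpha\langle v^{-2\alpha}\rangle\le(3+9.3\beta)^{1-\beta}\le e^{1.27}<3.6 .$$

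(b) If $\alpha\le0.65$, take $X_3=1-X_1$, an independent $X_2$, and $\Xi=X_3^\alpha$. The expression is then at most $2/\beta<5.72$.

Otherwise use the star coupling and put $p=3^{-\alpha}\le1/2$. Let $\Xi$ equal $2p-u^\alpha$, $p$ or $u^\alpha$, according as the small coordinate is the first, second or third. Then $\Xi>0$ and $E[\Xi\mid X_2]=p$. The concave function $u^\alpha+v^\alpha$ is at least $2p$ at both ends of $[0,1/3]$, and $p\le v^\alpha$. Hence $\Xi\le X_3^\alpha$.

Using $1/(2-y^\alpha)\le(1+y^\alpha)/2$ and (5), the expression equals
$$3^{-\beta}\Big\langle v^{-2\alpha}+3^\alpha v^{-\alpha}\Big(1+\frac1{2-y^\alpha}\Big)\Big\rangle\le3^{-\beta}(1+3.1\beta)+4.5\cdot3^{-2\beta}\big(1+\tfrac32\beta\ln3\big).$$
The first term increases on $[0,0.35]$ and is at most $1.42$ there. The second is at most $4.5$. □

### B. Efficiency Analysis for General Trading Games

**Theorem 9.** *For every trading game of Def. 1 and every integer $\ell\ge2r$, there is a feasible share mechanism with leverage $B=6r\ell^{4r+4}$ and surplus*
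$$W\ge\frac{\mathrm{FB}}{C_r}-\frac{6r^2H}{\ell}.$$

*Proof.* Scale the payoffs so that $H=1$. Then $0\le\mathrm{SB}\le\mathrm{FB}\le r$. Put $\eta=\ell^{-2}$ and $\mathbf 1=(1,\dots,1)$.

*Step 1: a differential inequality.* Run $\pi^*$ with every party filtered, and cancel if a chain vetoes. Let $V_i$ be party $i$'s expected payoff, and let $V_0$ be the probability that the job is run. These are smooth functions of the clocks.

Add share payments with fixed coefficients. Compute $\hat u_i$ from the messages actually exchanged with party $i$, on the party's side of its chain. When $j$ alone deviates, every other party $i$ has $\hat u_i=u_i$. So $j$'s payment is $j$-regular, with expectation $\sum_{i\ne j}c_{ji}V_i$. Apply Lemma 7 and choose each $c_{ji}=\pm B$ with the favorable sign. At every vector of clocks, (3) gives
$$\sum_{j=1}^r(1-\partial_j)V_j+B\sum_{j=1}^r\ \sum_{0\le i\le r,\,i\ne j}\big|(\kappa+\partial_j)V_i\big|\le\mathrm{SB}.$$

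Define
$$\rho(x)=\prod_jx_j^{-\alpha},\qquad F_0=\rho V_0,\qquad F_i=x_i\rho V_i\ \ (i\ge1),\qquad\Gamma=\sum_{j=1}^r\ \sum_{0\le i\le r,\,i\ne j}|D_jF_i|.$$
Multiply the inequality by $\beta\rho$ and use (4). On $Q=[\eta,1]^r$ we obtain
$$\sum_{j=1}^rD_jF_j+\eta B\,\Gamma\le\beta\rho\,\mathrm{SB}.\tag{6}$$
Also $|F_i|\le x_iF_0$ for $i\ge1$, $\ 0\le F_0\le\rho\le\eta^{-r}$, and $\sum_{i\ge1}F_i(\mathbf 1)=\mathrm{FB}$. In the rest of the proof, sums over $i$ run from $1$ to $r$.

*Step 2: on average, $F_i$ depends only on $x_i$.* Integrate (6) over $Q$. Since $\int_QD_jF_j\ge-2\eta^{-r}$, we get $\int_Q\Gamma\le3r\eta^{-r-1}/B$.

For $k\in\{1,\dots,\ell^2-1\}^r$, let $Q_k=\prod_j[\eta k_j,\eta(k_j+1)]$, and let $A_i(k)$ be the average of $F_i$ over $Q_k$. If $k$ and $k'$ are adjacent in a direction $j\ne i$, then
$$|A_i(k)-A_i(k')|\le\eta^{1-r}\int_{Q_k\cup Q_{k'}}\Gamma .$$
Along a simple lattice path, these bounds sum to at most $2\eta^{1-r}\int_Q\Gamma\le\eta^2$. Writing $g_i(n)=A_i(n\mathbf 1)$, we conclude that for all $k,k'$,
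$$|A_i(k)-g_i(k_i)|\le\eta^2\ \ (i\ge1),\qquad|A_0(k)-A_0(k')|\le\eta^2.\tag{7}$$

*Step 3: coupling the clocks.* Let $m=\ell^2-\ell$. By (6), the derivative of $\sum_iF_i$ in direction $\mathbf 1$ is at most $\beta\rho\,\mathrm{SB}$. Translate $Q_k$ by $\eta\mathbf 1$ and use (7). For $k\in\{1,\dots,m-1\}^r$, this gives
$$\sum_i\big[g_i(k_i+1)-g_i(k_i)\big]\le\eta\beta\rho(\eta k)\,\mathrm{SB}+2r\eta^2 .$$

For any coupling $X$, take $k_i=\lceil(m-1)X_i\rceil$. Each $k_i$ is uniform, and $\eta k_i\ge(1-2/\ell)X_i$. Take expectations and multiply by $m-1\le1/\eta$. The left side telescopes. Taking the infimum over $X$ yields
$$\sum_i\big[g_i(m)-g_i(1)\big]\le(1-2/\ell)^{-r}C_r\,\mathrm{SB}+2r\eta.\tag{8}$$

*Step 4: the two ends.* On $[1-1/\ell,1]^r$ we have $\rho\le2$. Thus $A_0(m\mathbf 1)\le2$, and (7) gives $A_0(\mathbf 1)\le3$. Since $x_i\le2\eta$ on $Q_{\mathbf 1}$, it follows that $g_i(1)\le6\eta$.

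Next fix $x\in Q_{m\mathbf 1}$. Put $d=\mathbf 1-x$ and $w_i=1/(\ell d_i)\in[1,\ell/(\ell-1)]$. Along the segment $x+zd$, $0\le z\le1$, inequality (6) gives
$$\frac{d}{dz}\sum_iw_iF_i\le\frac1\ell\Big(\sum_iD_iF_i+2\Gamma\Big)\le\frac{2r}\ell .$$
Since $|F_i(\mathbf 1)-F_i(x)|\le3$, replacing the weights by $1$ costs at most $3r/(\ell-1)\le4r/\ell$. Hence $\sum_iF_i(x)\ge\mathrm{FB}-6r/\ell$. Averaging over $x$ gives the same bound for $\sum_ig_i(m)$.

Insert both bounds into (8), and use $8r\eta\le2r/\ell$:
$$C_r\,\mathrm{SB}\ge(1-2/\ell)^r\Big(\mathrm{FB}-\frac{8r}\ell\Big)\ge\mathrm{FB}-\frac{2r^2+8r}{\ell}\ge\mathrm{FB}-\frac{6r^2}\ell .$$
Dividing by $C_r\ge1$ completes the proof. □

### C. Efficiency Analysis for Crowds

Counting each seller as a party would give the fraction $1/C_{M+2}$, which is exponentially small by Lemma 8. Instead, we give all sellers nearly the same clock and replace those whose chains veto by simulated copies. This thins the crowd, which changes the platform's cost nonlinearly. Lemma 8(b) is designed to cancel that effect.

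Scale the payoffs so that $\sum_j|u_j|\le1$ on all histories, and take $B\ge4$. A *test* of party $j$ is a randomized protocol that interacts with $j$ alone and ends with a score in $[-1,1]$. The score is $0$ after a veto. The next lemma says that a filtered party looks like an honest one that stays with probability $x^\alpha$.

**Lemma 10.** *In a CDT game, let $a(s)$ be the expected score of a test when party $j$ is filtered with clock $s$. With $x=e^{-(1+\kappa)s}$,*
$$|a(s)-x^\alpha a(0)|\le\frac{20}{Bx}.$$

*Proof.* The left side is at most $\int_0^s|a'+\kappa a|$.

If $j$ is the consumer or the platform, engage no seller and pay $j$ the score times $\pm B$. Lemma 7 and (3) give $|a'+\kappa a|\le1/B$. So the left side is at most $s/B$, which suffices. In particular, the probability $h(s')$ that the platform's chain does not veto at clock $s'$ is at least $e^{-\kappa s'}-s'/B$.

If $j$ is a seller, also filter the platform with clock $s'$, and cancel if that chain vetoes. Otherwise run the test, withhold all statistics, and pay $j$ the score times $\pm B$. This gives
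$$(1-\partial_s)V_j+(1-\partial_{s'})V_P+B\,h(s')\,|a'(s)+\kappa a(s)|\le1 .$$
Put $\gamma=1+\kappa$ and integrate against $\gamma e^{-\gamma(s+s')}\,ds\,ds'$. By integration by parts, each of the first two terms contributes at least $-2$. Moreover $\int_0^\infty\gamma e^{-\gamma s'}h(s')\,ds'\ge1/2-1/B\ge1/4$. Therefore $\int_0^\infty e^{-\gamma s}|a'+\kappa a|\,ds\le20/B$, and the claim follows. □

**Theorem 11.** *Every CDT game of Def. 2 has a feasible mechanism whose payments always sum to zero and whose surplus is at least $\mathrm{FB}/6$.*

*Proof.* We may assume $\mathrm{FB}>0$. By Lemma 6, it suffices to show $\mathrm{SB}\ge\mathrm{FB}/6$ for some $B$. Fix $\eta=1/n$ for an integer $n\ge2$. Below, $o(1)$ denotes an error that vanishes as $B\to\infty$ with $M$ and $\eta$ fixed, uniformly in the multipliers and the clocks.

*Step 1: a thinned market.* Fix a clock $x_j\in[\eta,1]$ for each party. Fix also $\xi\ge\eta^2$ with $\xi\le x_i^\alpha$ for all sellers $i$. Consider the following mechanism without payments.

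Filter all parties, and cancel if the chain of $C$ or $P$ vetoes. Invite each seller $i$ independently with probability $\xi x_i^{-\alpha}$. Call a seller *real* if it is invited and its chain does not veto. Leave every other seller unengaged, and fill its seat with an independent simulated honest copy. Run $\pi^*$ on this market.

In a given round, let $Y$ be the sum of $\tau_iy_i$ over all seats, and $Y_R$ the sum over real sellers. When $\pi^*$ delivers and $Y_R>0$, deliver the real statistic with probability
$$\frac{Y_R\ln(1+Y)}{Y\ln(1+Y_R)},$$
which is at most $1$ by concavity. The consumer's expected value is then $\omega\,(Y_R/Y)\ln(1+Y)$, which is additive over the real sellers.

Let $V_C$ and $V_P$ be the expected payoffs of $C$ and $P$. Let $V_i$ be seller $i$'s expected payoff given that it is invited. Lemma 7 gives
$$(1-\partial_C)V_C+(1-\partial_P)V_P+\sum_i\xi x_i^{-\alpha}(1-\partial_i)V_i\le\mathrm{SB}.$$
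Define
$$F_C=\frac{x_C^\beta V_C}{\xi x_P^\alpha},\qquad F_P=\frac{x_P^\beta V_P}{\xi x_C^\alpha},\qquad F_i=\frac{x_i^\beta V_i}{(x_Cx_P)^\alpha}.$$
By (4), with the sum running over all $M+2$ parties,
$$\sum_jD_jF_j\le\frac{\beta\,\mathrm{SB}}{\xi\,(x_Cx_P)^\alpha}.\tag{9}$$

*Step 2: evaluating the payoffs.* Fix $j$. One at a time, replace each filtered party $k\ne j$ by an *ideal* party. An ideal party simulates a chain veto with probability $1-x_k^\alpha$, using an independent coin, and otherwise behaves honestly.

By independence, the rest of the experiment, including $u_j$, can be simulated inside a test of $k$. As the score, take half the difference between $u_j$ and its expectation when $k$'s chain vetoes. Lemma 10 shows that each replacement changes $V_j$ by at most $40/(B\eta)$.

After the replacements, each seller other than $j$ is real with probability $\xi$. These events are independent of one another and of the run of $\pi^*$, because real honest sellers and copies have the same law. Given the assigned times of a round, the real sellers' total time $\tau_R$ therefore satisfies, for $j=P$,
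$$E\tau_R=\xi\sum_i\tau_i,\qquad E\tau_R^2=\xi\Big[\Big(\sum_i\tau_i\Big)^2-(1-\xi)\sum_{i\ne k}\tau_i\tau_k\Big].$$

Let $v_j(x)$ be $j$'s expected payoff under $\pi^*$ when $j$ alone is filtered. Let $v_*(x)$ be the expectation of $\theta\sum_t\sum_{i\ne k}\tau_i^t\tau_k^t$ when the platform alone is filtered. Put $f_j(x)=x^\beta v_j(x)$ and $f_*(x)=x^\beta v_*(x)$. We have shown that
$$F_j=f_j(x_j)+o(1)\quad(j\ne P),\qquad F_P=f_P(x_P)+(1-\xi)f_*(x_P)+o(1).\tag{10}$$

At $x=1$ we have $\sum_jf_j(1)=\mathrm{FB}$ and $f_*(1)\ge0$. At $x=\eta$, Lemma 10 bounds the probability of no veto by $\eta^\alpha+o(1)$. So all $M+3$ functions have absolute value at most $\eta+o(1)$ there.

*Step 3: coupling three clocks.* Let $f_S$ be the sum of $f_i$ over the sellers, and write $\Delta f(k)=[f(\eta(k+1))-f(\eta k)]/\eta$. Take $k_1,k_2,k_3\in\{1,\dots,n-1\}$ and $\eta^2\le\xi\le(\eta k_3)^\alpha$.

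Average (9) over the box of side $\eta$ whose lower corner has $x_C=\eta k_1$, $x_P=\eta k_2$, and $x_i=\eta k_3$ for every seller. Each $D_jF_j$ integrates to a difference between two faces. So (10) gives
$$\Delta f_C(k_1)+\Delta f_P(k_2)+\Delta f_S(k_3)+(1-\xi)\Delta f_*(k_2)\le\frac{\beta\,\mathrm{SB}}{\xi\,(\eta^2k_1k_2)^\alpha}+o(1).\tag{11}$$

Take $(X,\Xi)$ from Lemma 8(b), and set
$$k_a=\lceil(n-1)X_a\rceil\ \ (a=1,2,3),\qquad\xi=(1-\eta)^2\,\Xi+\eta^2 .$$
Then $\eta k_a\ge(1-\eta)X_a$. This $\xi$ is allowed, since it is a convex combination of $(1-\eta)\Xi$ and $\eta$, both at most $(\eta k_3)^\alpha$.

Because $E[\xi\mid k_2]$ is constant, all four terms on the left of (11) telescope in expectation. Dropping the nonnegative multiple of $f_*(1)$, we obtain
$$\mathrm{FB}-(M+3)\eta\le5.92\,(1-\eta)^{-3}\,\mathrm{SB}+o(1).$$
Choose $\eta$ small and then $B$ large. Since $5.92<6$, the theorem follows. □

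The benchmark can also be taken to know the qualities, as in the regret analysis of [1].

**Corollary 12.** *Consider a CDT game with $N\ge2$ and no effort choices. Suppose that a selected seller's quality $y$ is the mean of $L$ fresh Bernoulli$(q_i)$ readings, where $q_i$ is hidden. Suppose also that the seller observes $y$ and bears the cost $(a_i\tau^2+b_i\tau)y$, with private $a_i,b_i\ge0$. Let $A$ bound $\omega T+a_iT^2+b_iT$. Let $\mathrm{OPT}$ be the expected surplus of a planner who knows all parameters, including $q$. Then the mechanism of Theorem 11 has*
$$W\ge\tfrac16\Big(\mathrm{OPT}-4A\sqrt{MKN\ln N/L}-5AMK\Big).$$

*Proof.* We bound $\mathrm{FB}$ by the usual optimism argument [17]. Changing $q$ to $q'$ changes a round's expected surplus by at most $A\sum_i|q_i-q_i'|$, summed over the selected sellers.

After $n$ selections of a seller, use a confidence interval of radius $\sqrt{\ln N/(Ln)}$, intersected with $[0,1]$. Choose the times that maximize the round's expected surplus over all quality vectors in these intervals. By Hoeffding's inequality, some interval fails with probability at most $2M/N$, and the regret is then at most $2AKN$. Otherwise the regret is at most $A$ times the sum of the selected intervals' widths. By Cauchy–Schwarz, that sum is at most $M+4\sqrt{MKN\ln N/L}$. □

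### D. Tightness Analysis

For $r=2$, the next theorem is due to [4].

**Theorem 13.** *For every $r\ge2$ and $\varepsilon>0$, there is a one-stage trading game with independent private values, no hidden actions and $\mathrm{FB}>0$, in which every feasible mechanism has $W\le(1/C_r+\varepsilon)\mathrm{FB}$. This holds for arbitrary payment rules.*

*Proof.* Fix $\alpha,b\in(0,1)$. Put $g=b^{1/\alpha}$ and $\alpha'=\frac{g(1-b)}{b(1-g)}<1$, so that $\alpha'\to\alpha$ as $b\to1$. Let $Z$ be geometric with $\Pr[Z\ge z]=g^z$. Write $|k|=\sum_ik_i$.

Let $m_n$ be the minimum of $E\,b^{-\sum_i\min(Z_i,n)}$ over joint laws of $r$ copies of $Z$. Such copies can be written as $Z_i=\lfloor\log_gX_i\rfloor$ for a coupling $X$, and then $b^{-Z_i}\ge bX_i^{-\alpha}$. Compactness of the set of joint laws and monotone convergence give $\lim_nm_n\ge b^rm_r(\alpha)$.

Linear programming duality provides functions $h_i$ on $\{0,\dots,n\}$ with
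$$\sum_ih_i(z_i)\le b^{-|z|},\qquad\sum_iEh_i(\min(Z,n))=m_n .$$
Let $R=\max_{i,z}|h_i(z)|$. Extend $h_i$ by $h_i(n)$ above $n$ and by $-rR$ below $0$. Put $w_i(z)=Eh_i(z+Z)$, so that
$$h_i(z)=w_i(z)-\alpha'\tfrac b{1-b}\big(w_i(z+1)-w_i(z)\big).$$

The game has independent types $k_i\in\{0,\dots,J\}$ with $\Pr[k_i\ge z]=b^z$. The mediator cancels or chooses $d\in\{0,\dots,J\}^r$, which gives party $i$ the payoff $b^{-|d|}w_i(k_i-d_i)$. Call a profile $k$ *interior* if all $k_i<J$. It then has probability $(1-b)^rb^{|k|}$. Choosing $d=k$ on interior profiles and cancelling otherwise shows that $\mathrm{FB}\ge(J(1-b))^rm_n$.

In a feasible mechanism, type $0$ can veto, and every other type can imitate the one below it. Summing these constraints gives
$$U_i\ge\tfrac b{1-b}\,E\Big[\mathbb 1\{k_i<J\}\,b^{-|d|}\big(w_i(k_i-d_i+1)-w_i(k_i-d_i)\big)\Big],$$
where cancelled jobs contribute zero. Since $\sum_iU_i\le W$,
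$$(1-\alpha')W\le W-\alpha'\sum_iU_i\le E\Big[b^{-|d|}\sum_i\tilde h_i\Big].$$
Here $\tilde h_i=h_i(k_i-d_i)$ if $k_i<J$, and $\tilde h_i=w_i(J-d_i)$ otherwise.

The integrand is nonpositive if some $d_i>k_i$. Otherwise it is at most $b^{-|k|}$ on interior profiles, and at most $rRb^{-|k|}$ on the $O(J^{r-1})$ others. Every profile has probability at most $b^{|k|}$. Therefore
$$(1-\alpha')W\le(J(1-b))^r+O(J^{r-1}).$$
Let $J\to\infty$, then $n\to\infty$, then $b\to1$. In the limit, $W/\mathrm{FB}$ is at most $1/((1-\alpha)m_r(\alpha))$. Finally, choose $\alpha$ to approach the supremum in (2). □

## V. Implementation and Limitations

Algorithm 1 is finite but very large. We claim no efficient implementation and report no experiments. It needs the prior and a trusted mediator with private channels. Honesty is an equilibrium, but not necessarily the only one, and collusion is not considered. A party that joins is bound by the final settlement, which may leave it with a realized loss.

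Theorem 9 excludes a deficit only in expectation, and its leverage bound is not optimized. Theorem 11 balances the budget on every history, but its payment bound depends on the game. Its proof uses independence, the option to withhold a statistic, and the stated forms of $u_C$ and $u_P$. We do not claim that $1/6$ is optimal. Bilateral trade is a special case of Def. 2, so by [4] the best fraction lies between $1/6$ and $1/2$.

## VI. Related Works

**Gains from trade:** Deng et al. [3] gave the first constant-factor approximation to the first best in bilateral trade with arbitrary independent priors. Liu et al. [4] found the optimal factor, and [5]–[7] extended it to richer one-shot markets. These are the closest works, and we claim no novelty for two parties trading once with independent private values. Lagrangian certificates are used in [4], and random contractions of ranks in [5]. We know of no published guarantee of this kind that covers general hidden actions. Trade through a strategic intermediary is studied in [18], [19].

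**Dynamic and contingent mechanisms:** Mezzetti [9] obtains efficiency under interdependent values by asking for realized payoffs. Efficient dynamic mechanisms appear in [10], [11]. By [2], such mechanisms cannot in general combine budget balance with voluntary participation. Crémer and McLean [12] exploit correlation under a rank condition, using bets that can grow without bound as the correlation weakens. Theorem 9 needs no such condition. Rahman [13] characterizes enforceable behavior through undetectable deviations, and Lemma 10 is a quantitative statement in that spirit. Reading incentive multipliers as Markov transitions or flows follows [14], [15]. Our chains apply this idea to entire multistage strategies.

**Learning with incentives:** The CDT setting comes from [1]. Kakade et al. [20] design revenue-optimal mechanisms for separable bandit processes. Scheid et al. [21] obtain sublinear welfare regret in hierarchies of learners whose actions are observed and who do not manipulate one another. Our parties may use any dynamic strategy, at the price of a common prior and a constant-factor loss.

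## VII. Conclusion

In finite games whose parties observe their own payoffs, the worst-case cost of incentives, initial participation and a break-even budget is exactly the factor $C_r$. Bounded random shares of reported payoffs approach this factor, whatever the parties learn or hide along the way. In CDT with independent parties, one sixth of the first best is attainable with exact budget balance, regardless of the size of the crowd. Efficient computation and the optimal constant for CDT remain open.
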